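\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\bi}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\bf\large Minimax Estimation of the High-Dimensional Gaussian\\
Efficient Frontier under Convex Quadratic Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how accurately the mean-variance efficient frontier can be estimated when
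the portfolio weights satisfy $m$ known convex quadratic or linear inequalities that
together restrict $k$ directions. We observe $n$ independent normal return vectors on
$p\le c_0n$ assets, where $c_0<1$. The mean and the positive definite covariance matrix
are arbitrary.

Our estimator corrects the sample Lagrange dual function by a concentration ratio that
depends on the multipliers, and then maximizes it. Its normalized error, for the
minimum variance and for each tangent line of the frontier, is at most of order
\[
\frac{\sqrt{k\min(m,k)}}{n}+\frac1{\sqrt n}.
\]
It is therefore consistent under any $o(n)$ such constraints, whatever their ranks, and
$\sqrt n$-consistent under a bounded number of them. We prove a matching minimax lower
bound, with no logarithmic gap, for Euclidean norm limits on disjoint groups of assets
of nearly equal size, and for every polyhedral constraint set. In particular, a
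polyhedral frontier can be estimated consistently, uniformly in the mean and covariance,
if and only if $k=o(n)$. For the same constraint sets we also find the minimax rate for
the expected return of the minimum variance portfolio.
\end{abstract}

\section{Introduction}

In the portfolio problem of \cite{Mar52}, an investor chooses weights $w$ from a closed
convex set $W\subset\{w\in\R^p:\bi_p'w=1\}$. Let $\mu$ and $\Sigma$ be the mean vector
and the covariance matrix of the returns. For a risk tolerance $\gamma\ge0$ put
\begin{equation}\label{U}
U(\gamma)=\min_{w\in W}\{w'\Sigma w-2\gamma\mu'w\}.
\end{equation}
Write $w_\gamma$ for the minimizer and $V_\gamma=w_\gamma'\Sigma w_\gamma$. The line
$V=U(\gamma)+2\gamma R$ is tangent to the efficient frontier, and the frontier is the
envelope of these lines:
\[
\min\{w'\Sigma w:\ w\in W,\ \mu'w\ge R\}=\sup_{\gamma\ge0}\{U(\gamma)+2\gamma R\}.
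\]
Its vertex is the global minimum variance (GMV) portfolio in $W$, with variance
$V_{GMV}=U(0)$ and expected return $R_{GMV}=\mu'w_0$. If the budget is the only
constraint, the frontier is the parabola of \cite{Mer72}, and
\begin{equation}\label{parabola}
U(\gamma)=V_{GMV}-2\gamma R_{GMV}-\gamma^2s,\qquad
s=\mu'\Sigma^{-1}\mu-\frac{(\bi_p'\Sigma^{-1}\mu)^2}{\bi_p'\Sigma^{-1}\bi_p}.
\end{equation}

Estimation of this parabola from $n$ observations is well understood. \cite{KS08} and
\cite{BS09} give exact distributions under normality. \cite{BHOP24} treat the regime
$p/n\to c\in(0,1)$. They show that the biases of the three sample parameters depend on
$c$ alone and can be removed without any structure on $\Sigma$. For example, the sample
minimum variance has to be divided by $1-p/n$. \cite{EK10} obtains corrections of this
kind for a fixed number of linear constraints, including inequalities. \cite{HLP26}
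construct consistent estimators of the unconstrained frontier for $p>n$ when the
spectrum of $\Sigma$ is bounded above and below.

Large portfolios are usually constrained in many directions at once. Common examples are
a ban on short sales \citep{JM03}, a bound on a Euclidean or weighted norm
\citep{DGNU09}, and a bound on gross exposure \citep{FZY12}. The bias of the sample
frontier is then no longer a function of $c$: a very loose norm bound calls for the full
correction and a very tight one for none. \cite{KPC17} compute the bias of the long-only
minimum variance for independent assets by the replica method, and \cite{RMP12} estimate
the out-of-sample performance of shrinkage portfolios. These results describe particular
sample portfolios. They do not say when the constrained population frontier can be
recovered with $\Sigma$ unrestricted, or at what rate.

We answer both questions for normal returns, $p/n$ bounded away from one from below,
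and sets $W$ defined by linear equalities and $m$ convex quadratic inequalities. Linear
inequalities are a special case. If the inequalities restrict $k$ directions in total,
the worst-case cost of imposing them is
\begin{equation}\label{delta}
\delta_n=\frac{\sqrt{km_*}}{n},\qquad m_*=\min(m,k).
\end{equation}
One estimator, free of tuning parameters, has normalized error $O(\delta_n+n^{-1/2})$
for $U(\gamma)$ under every such $W$. No estimator does better for norm limits on
disjoint groups of nearly equal size, or for any polyhedron. The corresponding rate for
$R_{GMV}$ is $\delta_n^{1/2}+n^{-1/2}$. When $p/n\to c\in(0,1)$, the minimax rates are
as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Inequality constraints & $V_{GMV}$ and $U(\gamma)$ & $R_{GMV}$\\
\hline
none & $n^{-1/2}$ & $n^{-1/2}$\\
norm limits on $m$ balanced groups, $k=p-1$ & $(m/n)^{1/2}$ & $(m/n)^{1/4}$\\
any linear inequalities of rank $k\ge1$ & $k/n+n^{-1/2}$ & $(k/n)^{1/2}$\\
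\hline
\end{tabular}
\end{center}

The upper bound has two ingredients. The first is a two-sided bound on the corrected
dual function by Gaussian quadratic forms. It uses the regression form of the portfolio
problem \citep{BJ99} and a conditioning argument familiar from debiased regression
\citep{BZ23}. For a fixed quadratic penalty, a correction by the trace of the hat matrix
is classical \citep{CW79,RMP12}. Here the right penalty is unknown, so the error must be
controlled over all multipliers at once. The second ingredient does this by a bracketing
bound for the resolvents $(I+\sum_j\lambda_jB_j)^{-1}$ that does not depend on the
conditioning of the matrices $B_j$.

Lower bounds for nonsmooth functionals are usually proved by matching moments of product
priors \citep{LNS99,CL11}. The closest result of that kind is due to \cite{BCG18}, who
determine the separation rate for testing an orthant in the Gaussian sequence model up
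to a power of the logarithm of the dimension. When $k$ is proportional to $n$, a bound
with such a loss cannot decide whether a consistent estimator exists. We use dependent
priors instead. They are obtained by iterating the secret sharing scheme of \cite{Sha79}
on a tree, an idea that appears in the reconstruction problem of \cite{Mos01}. The
portfolio problem recovers the secret through a relaxation of the type used in linear
programming decoding \citep{FWK05}, while the data reveal almost nothing about it.

Section 2 defines the estimator and states its error bound and limit distribution.
Section 3 gives the lower bounds, and Section 4 discusses the scope of the results. All
proofs are collected in the appendix (Section 5).

\section{Consistent estimation of the constrained efficient frontier}

From return vectors $y_1,\dots,y_n$ we form
\[
\bar y=\frac1n\sum_{i=1}^ny_i,\qquad S=\frac1n\sum_{i=1}^n(y_i-\bar y)(y_i-\bar y)'.
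\]
We work under three assumptions.
\begin{description}
\item[(A1)] The vectors $y_i$ are independent $\cN_p(\mu,\Sigma)$, and $\Sigma$ is
positive definite.
\item[(A2)] $p\le c_0n$ for a fixed $c_0\in(0,1)$.
\item[(A3)] $W=\{w\in\cA:g_j(w)\le0,\ j=1,\dots,m\}$, where $\cA$ is a known affine
subspace of $\{w:\bi_p'w=1\}$ and $g_j(w)=w'A_jw+a_j'w+a_{0j}$ are known functions with
$A_j\succeq0$. Some point of $\cA$ satisfies all the inequalities strictly.
\end{description}
Strict feasibility costs nothing. For a nonempty $W$ it holds once $\cA$ is replaced by
the affine hull of $W$ and the $g_j$ vanishing on that hull are dropped.

Let $\cL$ be the linear space parallel to $\cA$ and let $d=\dim\cL$. The directions of
the lines contained in $W$ form the space
$\cK=\{x\in\cL:A_jx=0,\ a_j'x=0\text{ for all }j\}$. The number of restricted directions
in \eqref{delta} is
\[
k=d-\dim\cK.
\]
For linear inequalities, $k$ is the rank of their normals on $\cL$. In that case
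$m\ge k$ and $\delta_n=k/n$.

Let the columns of $L$ be a basis of $\cL$. For $\lambda\in\R_+^m$ put
$A(\lambda)=\sum_j\lambda_jA_j$ and define the \emph{effective concentration ratio}
\begin{equation}\label{chat}
\hat c(\lambda)=\frac1n\tr\Big[L'SL\,\big\{L'(S+A(\lambda))L\big\}^{-1}\Big].
\end{equation}
It does not depend on the basis. Since $L'A(\lambda)L$ has rank at most $k$,
\begin{equation}\label{crange}
d-k\le n\hat c(\lambda)\le d.
\end{equation}
The corrected Lagrangian and dual function are
\begin{align}
\hat\Lambda_\gamma(w,\lambda)&=\frac{w'Sw+\sum_j\lambda_jg_j(w)}{1-\hat c(\lambda)}
-2\gamma\bar y'w+\gamma^2\hat c(\lambda),\label{Lag}\\
\hat D_\gamma(\lambda)&=\min_{w\in\cA}\hat\Lambda_\gamma(w,\lambda).\notag
\end{align}
We estimate the frontier by
\begin{equation}\label{est}
\hat U(\gamma)=\sup_{\lambda\in\R_+^m}\hat D_\gamma(\lambda),\qquad \hat V=\hat U(0).
\end{equation}
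Almost surely $0<\hat V<\infty$, and $\hat D_0$ is continuous. Let $\hat\lambda$ be a
measurable function of $S$ with $\hat D_0(\hat\lambda)\ge(1-1/n)\hat V$, for instance
the first such point in a fixed list of the rational vectors. Let $\hat w$ minimize
$\hat\Lambda_0(\cdot,\hat\lambda)$ on $\cA$, and put $\hat R=\bar y'\hat w$.

If the budget is the only constraint, then $\hat c=(p-1)/n$. In terms of the plug-in
parameters $\tilde V,\tilde R,\tilde s$ of the parabola,
\[
\hat U(\gamma)=\frac{\tilde V}{1-\hat c}-2\gamma\tilde R
-\gamma^2\{(1-\hat c)\tilde s-\hat c\}.
\]
With $p-1$ in place of $p$, these are the multiplicative and additive corrections of
\cite{BHOP24}.

For an estimator $T$ we use the scale-free risks
\begin{align*}
\cR_\gamma(T)&=\sup_{\mu,\Sigma}\ \E\min\Big\{1,
\frac{|T-U(\gamma)|}{V_\gamma+\gamma^2}\Big\},\\
\cR_{\rm ret}(T)&=\sup_{\mu,\Sigma}\ \E\min\Big\{1,
\frac{|T-R_{GMV}|}{\sqrt{(1+s)V_{GMV}}}\Big\}.
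\end{align*}
The suprema run over all parameters in (A1), and $s$ is the number defined in
\eqref{parabola}. Thus $\cR_0$ measures relative error in $V_{GMV}$. Without
inequality constraints and for $p/n\to c\in(0,1)$, the two denominators have the order
of the asymptotic standard deviations of the corrected estimators.

\begin{theorem}\label{th1}
Assume (A1)--(A3). There is a constant $C$, depending only on $c_0$, such that for every
$\gamma\ge0$,
\[
\cR_\gamma(\hat U(\gamma))\le C\big(\delta_n+n^{-1/2}\big),\qquad
\cR_{\rm ret}(\hat R)\le C\big(\delta_n^{1/2}+n^{-1/2}\big).
\]
\end{theorem}

The matrices $\Sigma,A_1,\dots,A_m$ need not commute and may be arbitrarily ill
conditioned. The population multipliers need not be unique. Because
$\delta_n\le(m_*/n)^{1/2}$, we obtain the following consequence.

\begin{corollary}
Assume (A1)--(A3) and let $n\to\infty$. If $\min(m,k)=o(n)$, both risks in
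Theorem~\ref{th1} tend to zero. If $m$ is bounded, then
$\cR_\gamma(\hat U(\gamma))=O(n^{-1/2})$ and $\cR_{\rm ret}(\hat R)=O(n^{-1/4})$.
\end{corollary}

\subsection{Asymptotic normality}

When $\delta_n=o(n^{-1/2})$, the estimator has a normal limit, whichever constraints are
binding.

\begin{theorem}\label{th2}
Assume (A1)--(A3), $d/n\to c\in(0,1)$ and $km_*=o(n)$. Along any sequence of sets $W$,
parameters $\mu,\Sigma$ and values $\gamma\ge0$,
\[
\frac{\sqrt n\,\{\hat U(\gamma)-U(\gamma)\}}{\varsigma_\gamma}
\stackrel{d}{\longrightarrow}\cN(0,1),\qquad
\varsigma_\gamma^2=\frac{2(V_\gamma+\gamma^2)^2}{1-c}-2\gamma^4.
\]
\end{theorem}

With only the budget constraint, $V_\gamma=V_{GMV}+\gamma^2s$. Expanding
$\varsigma_\gamma^2$ in $\gamma$ then returns the three variances in Theorem 2.2 of
\cite{BHOP24}. Under the assumptions of Theorem~\ref{th2}, an asymptotic $1-\alpha$
confidence interval for $V_{GMV}$ has endpoints
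$\hat V\{1\pm z_{1-\alpha/2}\sqrt{2/(n-d)}\}$, where $z_{1-\alpha/2}$ is the standard
normal quantile.

\section{Minimax optimality}

We now show that both rates in Theorem~\ref{th1} are sharp.

\begin{theorem}\label{th3}
Assume (A1)--(A3), and let $W$ be of one of the following two types.
\begin{enumerate}
\item[(a)] All inequalities are linear, that is, $A_1=\dots=A_m=0$.
\item[(b)] For $1\le m\le k\le p-1$ and positive numbers $\ell_1,\dots,\ell_m$,
\[
W=\Big\{w:\ \bi_p'w=1,\ \sum_{i\in G_j}w_i^2\le\ell_j^2,\ j=1,\dots,m\Big\},
\]
where $G_1,\dots,G_m$ partition $\{1,\dots,k\}$ and each has at least
$\lfloor k/m\rfloor$ elements.
\end{enumerate}
There is an absolute constant $c_1>0$ such that for every $\gamma\ge0$,
\[
\inf_T\cR_\gamma(T)\ge c_1\big(\delta_n+n^{-1/2}\big),\qquad
\inf_T\cR_{\rm ret}(T)\ge c_1\big(\delta_n^{1/2}+n^{-1/2}\big),
\]
where the infima run over all estimators.
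\end{theorem}

Combining Theorem~\ref{th1} with part (b), applied to $\min(m,k)$ groups, gives the
worst-case rate for each pair $(m,k)$.

\begin{corollary}
Assume (A1) and (A2), and let $m\ge1$ and $1\le k\le p-1$. Let $W$ range over the sets
in (A3) with at most $m$ inequalities and $k$ restricted directions. For every
$\gamma\ge0$,
\[
\sup_W\inf_T\cR_\gamma(T)\asymp\frac{\sqrt{km_*}}n+\frac1{\sqrt n},\qquad
\sup_W\inf_T\cR_{\rm ret}(T)\asymp\frac{(km_*)^{1/4}}{\sqrt n},
\]
with constants depending only on $c_0$.
\end{corollary}

Suppose that $k$ is proportional to $n$. The worst-case rate is then $n^{-1/2}$ only for
bounded $m$. Already one norm limit slows the estimation of $R_{GMV}$ to $n^{-1/4}$,
although this is the parameter that needs no correction in the unconstrained problem.

Part (a) holds for each polyhedron separately, so it gives a complete classification.

\begin{corollary}
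Assume (A1)--(A3) with linear inequalities, and let $n\to\infty$. Each of the minimax
risks $\inf_T\cR_\gamma(T)$ and $\inf_T\cR_{\rm ret}(T)$ tends to zero if and only if
$k=o(n)$. The first is $O(n^{-1/2})$ if and only if $k=O(\sqrt n)$.
\end{corollary}

Every bounded polyhedron of full dimension in the budget hyperplane has $k=p-1$. This
covers a ban on short sales, position limits and gross exposure bounds. If
$p/n\to c\in(0,1)$, none of these sets admits a uniformly consistent estimator of the
frontier, whereas every ellipsoid admits a $\sqrt n$-consistent one.

\section{Conclusions}

For normal returns and $p\le c_0n$, the bias correction of the unconstrained frontier
extends to convex quadratic constraints. It has to be applied to the dual function
before the multipliers are chosen. The constraints add
$\sqrt{k\min(m,k)}/n$ to the worst-case error, and no method can reduce the order of
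this term.

The results have some limits. The upper bound uses normality, whereas the unconstrained
consistency theorem of \cite{BHOP24} requires only moment conditions in an independent
components model. The maximization in \eqref{est} is a line search for $m=1$, but we
make no claim about its computational cost for large $m$. The lower bound uses ill
conditioned covariance matrices and its constant is small. It rules out better
guarantees that are free of structure, and leaves room for better rates under
restrictions on $\Sigma$. Finally, a particular nonpolyhedral set other than those in
Theorem~\ref{th3}(b) may be easier than $\delta_n$ suggests.

\section{Appendix}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The
constant $C$ may change from line to line. It depends at most on $c_0$, and it is
absolute in Lemma~\ref{lem1} and in the proof of the lower bounds. We use three standard
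facts.
\begin{description}
\item[(F1)] If $\zeta$ is standard normal and $0\preceq D\preceq I$, then
$|\zeta'D\zeta-\tr D|\le2\sqrt{t\tr D}+2t$ with probability at least $1-2e^{-t}$
\citep[Lemma 1]{LM00}. Hence, for $N$ such matrices with traces at most $\tau$,
\[
\E\max_D|\zeta'D\zeta-\tr D|\le C\big(\sqrt{\tau\log(2N)}+\log(2N)\big).
\]
\item[(F2)] For an $a\times b$ standard normal matrix with $a\ge b$, each of the bounds
$s_{\max}\le\sqrt a+\sqrt b+t$ and $s_{\min}\ge\sqrt a-\sqrt b-t$ on the singular values
holds with probability at least $1-e^{-t^2/2}$ \citep[Theorem II.13]{DS01}.
\item[(F3)] Suppose two priors induce laws of the data at total variation distance at
most $1/2$, and a functional is at most $a$ on the support of one and at least $a+2h$ on
the support of the other. Then every estimator errs by at least $h$ with probability at
least $1/4$ at some point of the supports \citep[Section 2.7.4]{Tsy09}.
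\end{description}

The first three lemmas lead to Theorems~\ref{th1} and~\ref{th2}.

\begin{lemma}\label{lem1}
Let $B_1,\dots,B_m$ be positive semidefinite matrices whose sum has rank $r$. Put
$Q(\lambda)=I-(I+\sum_j\lambda_jB_j)^{-1}$ and let $\zeta$ be standard normal. Then
\[
\E\sup_{\lambda\in\R_+^m}|\zeta'Q(\lambda)\zeta-\tr Q(\lambda)|\le C\sqrt{r\min(m,r)}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem1}:}
Restricting to the range of $\sum_jB_j$, we may assume that the matrices are
$r\times r$. We have $0\preceq Q(\lambda)\preceq I$, and $Q$ is nondecreasing in each
$\lambda_j$ in the semidefinite order. If $m\ge r$, the expectation is at most
$\E|\zeta|^2+r=2r$. So let $1\le m<r$. By continuity and monotone convergence, it
suffices to treat the supremum over a finite set $F\subset\R_+^m$.

\emph{Brackets.} Define
\[
\tau_j(\lambda)=\lambda_j\tr\big[B_j\{I-Q(\lambda)\}\big]\ge0,
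\qquad\text{so that}\qquad \sum_j\tau_j(\lambda)=\tr Q(\lambda)\le r.
\]
If $\lambda\le\tilde\lambda$ coordinatewise and $\lambda_j=\tilde\lambda_j$, then
$\tau_j(\tilde\lambda)\le\tau_j(\lambda)$.

For $i\ge0$ put $h_i=2^{-i}r/m$, and partition $F$ according to the integer vector
$(\lfloor\tau_j(\lambda)/h_i\rfloor)_{j\le m}$. These partitions are nested. The entries
of the vector sum to at most $m2^i$, so the number of cells is at most
$\binom{m2^i+m}{m}\le e^{m(i+2)}$.

Take a cell with label $(n_1,\dots,n_m)$, and let $\lambda^-$ and $\lambda^+$ be its
coordinatewise minimum and maximum. For each $j$, some point of the cell lies below
$\lambda^+$ and has the same $j$th coordinate. Hence
$\tau_j(\lambda^+)\le(n_j+1)h_i$. In the same way $\tau_j(\lambda^-)\ge n_jh_i$. Summing
over $j$, we find that for every $\lambda$ in the cell,
\begin{equation}\label{bracket}
Q(\lambda^-)\preceq Q(\lambda)\preceq Q(\lambda^+),\qquad
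\tr\{Q(\lambda^+)-Q(\lambda^-)\}\le mh_i=2^{-i}r.
\end{equation}

\emph{Chaining.} We chain along these brackets in the manner of \cite{Oss87}. For
$\lambda\in F$ let $Q_i^\pm$ be the ends of its bracket at level $i$. Put $Q_{-1}^-=0$
and $i_*=\lceil\log_2(r/m)\rceil$. Then
\[
Q(\lambda)=\sum_{i=0}^{i_*}(Q_i^--Q_{i-1}^-)+\{Q(\lambda)-Q_{i_*}^-\}.
\]
By nestedness and \eqref{bracket}, the $i$th increment lies between $0$ and $I$, has
trace at most $2^{1-i}r$, and takes at most $e^{m(i+2)}$ values. The last term lies
between $0$ and $D=Q_{i_*}^+-Q_{i_*}^-$, where $\tr D\le m$. Its centered quadratic form
is therefore at most $|\zeta'D\zeta-\tr D|+m$ in absolute value. By (F1), the expected
supremum is at most
\[
C\sum_{i=0}^{i_*}\Big\{\sqrt{2^{-i}rm(i+2)}+m(i+2)\Big\}
\le C\sqrt{rm}+Cm(i_*+2)^2\le C\sqrt{rm}.
\]
The last step uses $(\log_2x+3)^2\le C\sqrt x$ for $x\ge1$. \hfill$\square$

\bigskip
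For the next two lemmas fix $\gamma\ge0$. Let $Z$ be the $n\times p$ matrix with rows
$(y_i-\mu)'$, and put
\[
\sigma=V_\gamma^{1/2},\qquad \xi=Zw_\gamma/\sigma,\qquad
\eta=\Sigma w_\gamma/\sigma,\qquad X=Z-\xi\eta'.
\]
Then $\xi\sim\cN_n(0,I)$ is independent of $X$. The rows of $X$ are independent and
centered normal with covariance $\Sigma-\eta\eta'$. The kernel of this matrix is spanned
by $w_\gamma$, which is not in $\cL$ because $\bi_p'w_\gamma=1$. Hence $X$ is almost
surely injective on $\cL$. Let
\[
\cL_0=\cL,\qquad
\cL_1=\{x\in\cL:\ \eta'x=\mu'x=0,\ \nabla g_j(w_\gamma)'x=0\text{ for all }j\}.
\]
The gradients vanish on $\cK$, so $\cL_1$ has codimension at most $m_*+2$ in $\cL$. For
a basis matrix $L_i$ of $\cL_i$ define
\[
M_i(\lambda)=I_n-XL_i\big\{L_i'(X'X+nA(\lambda))L_i\big\}^{-1}L_i'X'.
\]
These matrices lie between $0$ and $I_n$, and for $v\in\R^n$,
\begin{equation}\label{M}
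v'M_i(\lambda)v=\min_{x\in\cL_i}\big\{|v+Xx|^2+nx'A(\lambda)x\big\}.
\end{equation}
The matrix $M=M_0(0)$ is a projection of rank $n-d$. With
$\kappa(\lambda)=1-\hat c(\lambda)\in[1-c_0,1]$ and the $n\times2$ matrix
$G=(\xi,-\bi_n)$, put
\begin{gather*}
\Gamma_i(\lambda)=\frac{G'M_i(\lambda)G}{n\kappa(\lambda)},\qquad
\Gamma=\frac{G'MG}{n-d},\\
\Delta_1=\max_{i=0,1}\sup_\lambda\|\Gamma_i(\lambda)-\Gamma\|,\qquad
\Delta=\Delta_1+\|\Gamma-I_2\|.
\end{gather*}

\begin{lemma}\label{lem2}
Under (A1)--(A3), $\E\|\Gamma-I_2\|\le Cn^{-1/2}$ and $\E\Delta_1\le C(\delta_n+1/n)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem2}:}
\emph{Step 1: traces.} Let $X_c$ have rows $(y_i-\bar y)'$. Replacing $X$ by $X_c$ in
$M_0(\lambda)$ gives a matrix between $0$ and $I_n$ with trace $n\kappa(\lambda)$. Since
$X-X_c$ has rank at most two, the replacement changes the inverse in the definition by a
matrix of rank at most four, and $M_0(\lambda)$ by a matrix of rank at most eight. Also,
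the rank of $M_1(\lambda)-M_0(\lambda)$ is at most the codimension of $\cL_1$. Both
differences have norm at most one. Therefore
\begin{equation}\label{trace}
|\tr M_i(\lambda)-n\kappa(\lambda)|\le m_*+10\le n\delta_n+10.
\end{equation}

\emph{Step 2: the column $\xi$.} Put $K_i(\lambda)=M_i(\lambda)-M$. Condition on $X$ and
choose $L_i$ so that $XL_i$ has orthonormal columns. Then
$M_i(\lambda)-M_i(0)=XL_iQ(\lambda)L_i'X'$, where $Q$ is as in Lemma~\ref{lem1} with
$B_j=nL_i'A_jL_i$ and $r\le k$. The remaining part $M_i(0)-M$ is a projection of rank at
most $m_*+2$. Thus
\begin{equation}\label{chaos}
\E\sup_\lambda|\xi'K_i(\lambda)\xi-\tr K_i(\lambda)|\le C(n\delta_n+1).
\end{equation}
If $\xi_2$ is a further independent standard normal vector, applying \eqref{chaos} to
$(\xi\pm\xi_2)/\sqrt2$ gives the same bound for
$\E\sup_\lambda|\xi'K_i(\lambda)\xi_2|$.

\emph{Step 3: the column $\bi_n$.} Let $\chi\ge0$ with $\chi^2\sim\chi_n^2$, and let $O$
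be a Haar orthogonal matrix, independent of each other and of the data. The triple
$(OX,O\xi,\chi O\bi_n/\sqrt n)$ has the law of $(X,\xi,\xi_2)$. The quantities in Step 2
are invariant under a joint rotation of the three arguments. So the bounds of Step 2 for
$\xi_2$ also hold for the vector $v=\chi\bi_n/\sqrt n$. Averaging over $\chi$ alone, we
have for any function $K$ of $X$,
\[
\bi_n'K\bi_n=\E_\chi\,v'Kv,\qquad
\xi'K\bi_n=\frac{\sqrt n}{\E\chi}\,\E_\chi\,\xi'Kv,
\]
and $\sqrt n/\E\chi\le2$. Jensen's inequality now yields
\begin{equation}\label{chaos2}
\E\sup_\lambda\|G'K_i(\lambda)G-\{\tr K_i(\lambda)\}I_2\|\le C(n\delta_n+1).
\end{equation}
The same argument with $K=M$, starting from $\E|\xi'M\xi-(n-d)|\le\sqrt{2n}$, proves the
first assertion.

\emph{Step 4.} By \eqref{trace} and \eqref{chaos2},
\[
n\kappa(\lambda)\{\Gamma_i(\lambda)-I_2\}=(n-d)(\Gamma-I_2)+E_i(\lambda),\qquad
\E\sup_\lambda\|E_i(\lambda)\|\le C(n\delta_n+1).
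\]
By \eqref{crange}, $0\le n\kappa(\lambda)-(n-d)\le k$. Hence
$\E\Delta_1\le C(kn^{-3/2}+\delta_n+1/n)$. Finally
$kn^{-3/2}\le\sqrt k/n\le\delta_n$, because $k\ge1$ implies $m_*\ge1$. \hfill$\square$

\begin{lemma}\label{lem3}
Assume (A1)--(A3) and put $e=(\sigma,\gamma)'$.
\begin{enumerate}
\item[(a)] For each $\lambda\in\R_+^m$ there is $\tilde w\in w_\gamma+\cL_1$ with
\[
\hat\Lambda_\gamma(\tilde w,\lambda)\le U(\gamma)+e'\{\Gamma_1(\lambda)-I_2\}e,\qquad
\tilde w'S\tilde w\le e'\Gamma_1(\lambda)e.
\]
\item[(b)] If $\Delta\le1/2$, there is $\lambda^\circ\in\R_+^m$ with
$\hat D_\gamma(\lambda^\circ)\ge U(\gamma)+e'\{I_2-\Gamma_0(\lambda^\circ)^{-1}\}e$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem3}:}
Write $\kappa=\kappa(\lambda)$. For $\beta\in\R$ we have
$|Zw-\beta\bi_n|^2/n=w'Sw+\{\beta-(\bar y-\mu)'w\}^2$. Consequently
\[
\frac{w'Sw}{\kappa}-2\gamma(\bar y-\mu)'w+\gamma^2(1-\kappa)
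=\min_\beta\Big\{\frac{|Zw-\beta\bi_n|^2}{n\kappa}-2\gamma\beta+\gamma^2\Big\}.
\]
Let $w=w_\gamma+x$ with $x\in\cL$, and put $f=(\sigma+\eta'x,\beta)'$. Then
$Zw-\beta\bi_n=Gf+Xx$. Expanding each $g_j$ at $w_\gamma$ gives the identity
\begin{equation}\label{id}
\begin{split}
\hat\Lambda_\gamma(w,\lambda)={}&\min_\beta
\Big\{\frac{|Gf+Xx|^2+nx'A(\lambda)x}{n\kappa}-2\gamma\beta+\gamma^2\Big\}\\
&+\sum_j\frac{\lambda_j}{\kappa}\{g_j(w_\gamma)+\nabla g_j(w_\gamma)'x\}-2\gamma\mu'w.
\end{split}
\end{equation}

(a) Let $x\in\cL_1$ attain the minimum in \eqref{M} for $v=Ge$, put
$\tilde w=w_\gamma+x$, and take $\beta=\gamma$. Then $f=e$, so the first line on the
right of \eqref{id} is at most $e'\Gamma_1(\lambda)e-\gamma^2$. The second line is at
most $-2\gamma\mu'w_\gamma=U(\gamma)-\sigma^2$. This proves the first inequality. The
second follows from
$\tilde w'S\tilde w\le|Ge+Xx|^2/n\le\kappa e'\Gamma_1(\lambda)e$.

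(b) By strict feasibility, problem \eqref{U} has multipliers $\lambda^*\in\R_+^m$ with
\[
\sum_j\lambda_j^*g_j(w_\gamma)=0,\qquad
2\sigma\eta'x-2\gamma\mu'x+\sum_j\lambda_j^*\nabla g_j(w_\gamma)'x=0\quad(x\in\cL).
\]
The continuous map $t\mapsto\kappa(t\lambda^*)$ sends $[1-c_0,1]$ into itself, so it has
a fixed point $t$. Put $\lambda^\circ=t\lambda^*$. Then
$\lambda^\circ/\kappa(\lambda^\circ)=\lambda^*$, and the second line of \eqref{id}
equals $-2\sigma\eta'x+U(\gamma)-\sigma^2$. Apply \eqref{M} with $v=Gf$ to the first
line. Since $e'f=\sigma^2+\sigma\eta'x+\gamma\beta$, for every $w\in\cA$ we obtain
\[
\hat\Lambda_\gamma(w,\lambda^\circ)\ge
U(\gamma)+|e|^2+\inf_{f\in\R^2}\{f'\Gamma_0(\lambda^\circ)f-2e'f\}.
\]
If $\Delta\le1/2$, then $\Gamma_0(\lambda^\circ)\succeq I_2/2$, and the infimum is
$-e'\Gamma_0(\lambda^\circ)^{-1}e$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th1}:}
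For a positive definite matrix $B$ we have $I-B^{-1}=(B-I)-(B-I)^2B^{-1}$. Hence
Lemma~\ref{lem3} shows that on the event $\Delta\le1/2$,
\begin{equation}\label{exp}
|\hat U(\gamma)-U(\gamma)-e'(\Gamma-I_2)e|\le(\Delta_1+2\Delta^2)|e|^2.
\end{equation}
On this event $|\hat U(\gamma)-U(\gamma)|\le2\Delta(V_\gamma+\gamma^2)$. Off it, the
truncated loss is at most $1\le2\Delta$. So the expected loss is at most $2\E\Delta$,
and Lemma~\ref{lem2} gives the first bound.

For the second bound let $\gamma=0$, so that $\sigma^2=V_{GMV}$. The matrix
$n\Sigma^{-1/2}S\Sigma^{-1/2}$ is standard Wishart with $n-1$ degrees of freedom. By
(F2) and (A2), $\Sigma\preceq CS$ except on an event of probability at most $Ce^{-n/C}$.
We work on the event where this holds and $\Delta\le1/2$. Its complement has probability
at most $C(\delta_n+n^{-1/2})$.

Let $\tilde w$ be given by Lemma~\ref{lem3}(a) for $\lambda=\hat\lambda$, and put
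$x=\hat w-\tilde w$. The function $\hat\Lambda_0(\cdot,\hat\lambda)$ has Hessian at least
$2S$ and is minimized on $\cA$ at $\hat w$. Using \eqref{exp} and $\hat V\le2\sigma^2$,
\begin{align*}
x'Sx&\le\hat\Lambda_0(\tilde w,\hat\lambda)-\hat D_0(\hat\lambda)
\le\sigma^2(\Gamma_{11}+\Delta_1)-(1-1/n)\hat V\\
&\le2\sigma^2(\Delta_1+\Delta^2+1/n),
\end{align*}
where $\Gamma_{11}$ is the upper left entry of $\Gamma$. Together with
$\tilde w'S\tilde w\le2\sigma^2$, this gives $\hat w'\Sigma\hat w\le C\sigma^2$. Since
$\mu'\tilde w=R_{GMV}$,
\[
\hat R-R_{GMV}=\mu'x+(\bar y-\mu)'\hat w.
\]
We have $\bi_p'x=0$ and $s=\min_t(\mu-t\bi_p)'\Sigma^{-1}(\mu-t\bi_p)$, so
$|\mu'x|\le(s\,x'\Sigma x)^{1/2}$. The vector $\hat w$ is a function of $S$, which is
independent of $\bar y$. Thus the second term equals
$\zeta(\hat w'\Sigma\hat w/n)^{1/2}$ with $\zeta\sim\cN(0,1)$. On our event, therefore,
\[
\frac{|\hat R-R_{GMV}|}{\sqrt{(1+s)V_{GMV}}}
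\le C\Big(\Delta_1^{1/2}+\Delta+\frac{1+|\zeta|}{\sqrt n}\Big).
\]
Take expectations and use Lemma~\ref{lem2} and $\delta_n\le1$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th2}:}
Here $\sqrt n\delta_n\to0$. By Lemma~\ref{lem2} and \eqref{exp},
\[
\hat U(\gamma)-U(\gamma)=e'\Gamma e-|e|^2+o_P(|e|^2/\sqrt n).
\]
The projection $M$ is uniformly distributed and independent of
$Ge=\sigma\xi-\gamma\bi_n$. Hence, with $\bar\xi=\bi_n'\xi/n$,
\[
e'\Gamma e=\Big(\sigma^2\frac{|\xi|^2}n-2\sigma\gamma\bar\xi+\gamma^2\Big)\frac{nB}{n-d},
\]
where $B\sim\mathrm{Beta}((n-d)/2,d/2)$ is independent of $\xi$. The vector
\[
\sqrt n\,\Big(\frac{|\xi|^2}n-1,\ \bar\xi,\ \frac{nB}{n-d}-1\Big)
\]
converges to a centered normal vector with independent components of variances $2$, $1$
and $2c/(1-c)$. Along any subsequence on which $e/|e|$ converges, the delta method gives
the stated limit, because
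\[
2\sigma^4+4\sigma^2\gamma^2+\frac{2c}{1-c}|e|^4=\varsigma_\gamma^2\ge\frac{2c}{1-c}|e|^4.
\]
Every subsequence contains such a subsequence, which proves the theorem.
\hfill$\square$

\bigskip
We turn to the lower bound. Let $N,b\ge1$. Let $\omega$ be a random unit vector in
$\R^b$ of one of two kinds: either $\omega$ is uniform on $\{\pm b^{-1/2}\}^b$, or $b=1$
and $\omega=1$. Call a pair $(z,u)\in\R^N\times(\R^b)^N$ \emph{admissible} if
\[
\min(1,|u_i|^2)\le z_i\qquad(i=1,\dots,N).
\]
In particular, $z\ge0$. A \emph{signal} is a pair $(x,\theta)$ with $x\in\{0,1\}^N$ and
$\theta_i=x_i\omega_i$, where each $\omega_i$ lies in the support of $\omega$. A prior
on $x$ gives a prior on signals by drawing the $\omega_i$ as independent copies of
$\omega$. For $J\subset\{1,\dots,N\}$ we write $u_J=(u_i)_{i\in J}$.

\begin{lemma}\label{lem4}
There is an absolute constant $\epsilon_0\in(0,1)$ with the following property. For all
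$N,b,\omega$ as above there are a set $J$, a number $N_0\in[N/C,N]$, a vector-valued
affine map $\rho$ and a linear form $\Psi$ on $\R^N$, and priors $\pi_0,\pi_1$ on $x$,
such that with
\[
\cE_\theta(z,u)=|u_J-\theta_J|^2/N_0+|\rho(z)|^2
\]
the following statements hold.
\begin{enumerate}
\item[(a)] On the support of $\pi_j$, $\rho(x)=0$ and $\Psi(x)=j$.
\item[(b)] For a signal in the support of $\pi_1$, every admissible pair satisfies
$\Psi(z)\ge1-6\cE_\theta(z,u)^{1/2}$.
\item[(c)] Let $\zeta$ be an independent standard normal vector. The laws of
$\epsilon_0^{1/2}b^{1/4}\theta_J+\zeta$ under $\pi_0$ and $\pi_1$ are at total variation
distance at most $1/4$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem4}:}
\emph{Step 1: one coordinate.} The $\chi^2$ divergence of the law of
$\epsilon_0^{1/2}b^{1/4}\omega+\zeta$ from $\cN_b(0,I)$ equals
$\cosh(\epsilon_0/\sqrt b)^b-1$ for the first kind of $\omega$ and $e^{\epsilon_0}-1$
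for the second. This is the usual computation in signal detection \citep{IS03}. Both
values are at most $e^{\epsilon_0}-1$, so the total variation distance is at most
$\epsilon_0^{1/2}$. Moreover, for an admissible pair and a unit vector $\theta_i$,
\begin{equation}\label{leaf}
1-z_i\le2(1-|u_i|)_+\le2|u_i-\theta_i|.
\end{equation}
If $N$ is below any given absolute constant, take $J=\{1\}$, $N_0=1$, $\rho=0$,
$\Psi(z)=z_1$, and $x=(j,0,\dots,0)$ under $\pi_j$. This works for
$\epsilon_0\le1/16$. From now on $N$ is large.

\emph{Step 2: a forest.} For $h\ge1$ let $q_h$ be the least power of two with
$q_h\ge8h^2$. Then $q_1=8$, $q_h<16h^2$, $q_{h+1}\le q_h^2$ and
\begin{equation}\label{prod}
\prod_{h\ge1}(1-2/q_h)\ge1-\pi^2/24>1/2.
\end{equation}
Let $H=\lceil\log_2\log_2N\rceil$. Consider a forest with leaves at level $0$ and roots
at level $H$. A node at level $h\ge1$ has $q_h$ children, indexed by the field
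$\F_{q_h}$. Let $N_h=N_0/(q_1\cdots q_h)$ be the number of nodes at level $h$.

Each node has a set of \emph{states}, and each state has a \emph{symbol}. Symbols lie in
$\F_{q_{h+1}}$ at level $h<H$ and in $\{0,1\}$ at level $H$. The states of a leaf are its
eight symbols. The states at level $h\ge1$ are the polynomials $f(t)=f_0+f_1t+f_2t^2$
over $\F_{q_h}$. The symbol of $f$ is the image of $(f_1,f_2)$ under a fixed surjection
onto the set of symbols, which exists because $q_{h+1}\le q_h^2$.

The number of pairs (node, state) is at most $C_1N_0$, where
\[
C_1=8+\sum_{h\ge1}\frac{q_h^3}{q_1\cdots q_h}<\infty.
\]
One tree has at most $(16H^2)^H=N^{o(1)}$ leaves. We can thus choose the number of trees
so that $N/(2C_1)\le N_0\le N/C_1$. Assign a coordinate $z_{v,f}$ to each pair, and let
$J$ be the set of coordinates belonging to leaves.

Under $\pi_j$, give every root the symbol $j$ and proceed downwards. Each node $v$
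independently draws a state $f_v$ uniformly among the states with its symbol, and its
child $t$ receives the symbol $f_v(t)$. Put $x_{v,f}=1$ if $f=f_v$, and let all other
coordinates of $x$ be zero.

Let $z_v(a)$ be the sum of $z_{v,f}$ over the states $f$ with symbol $a$. Consider the
residuals
\[
1-\sum_fz_{v,f}\qquad\text{and}\qquad\sum_{f:f(t)=a}z_{v,f}-z_{v_t}(a).
\]
The first is taken for every node $v$. The second is taken for every internal node $v$,
every child $v_t$ and every symbol $a$ of that child. Let $\rho(z)$ be the vector of all
residuals, multiplied by the square root of their number. The sum of the absolute
residuals is then at most $|\rho(z)|$. Let $\Psi(z)$ be the average of $z_v(1)$ over the
roots. Statement (a) is immediate.

\emph{Step 3: proof of (b).} Fix a configuration $(f_v)$ and a signal drawn from
$\pi_1$, and an admissible pair. Call a state of $v$ wrong if its symbol differs from
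that of $f_v$. Let $e_h$ be the average, over the nodes at level $h$, of the total
$z$-mass of the wrong states.

A wrong polynomial at level $h$ differs from $f_v$, so it agrees with $f_v$ at no more
than two points. Sum the second residuals over the wrong symbols of each child, and
average over the children and over $v$. Since $z\ge0$, this gives
\[
e_{h-1}\ge(1-2/q_h)e_h-r_h,
\]
where $r_h$ is the sum of the absolute second residuals at level $h$. By \eqref{prod},
$e_H\le2(e_0+\sum_hr_h)$.

Let $r_{\rm leaf}$ and $r_{\rm root}$ be the sums of the absolute first residuals over
the leaves and over the roots. Apply \eqref{leaf} to the correct state of each leaf. By
the Cauchy--Schwarz inequality, $e_0\le r_{\rm leaf}+2\cE_\theta^{1/2}$. Therefore
\[
\Psi(z)\ge1-r_{\rm root}-e_H\ge1-2|\rho(z)|-4\cE_\theta^{1/2}\ge1-6\cE_\theta^{1/2}.
\]

\emph{Step 4: proof of (c).} Let $P_{h,a}$ be the law of the observations at the leaves
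below a node of level $h$ with symbol $a$. Put $\beta_h=1-\int\min_adP_{h,a}$. Then
\[
P_{h,a}=(1-\beta_h)P_h^0+\beta_hP_{h,a}^1
\]
for probability measures $P_h^0$ and $P^1_{h,a}$, the first of which does not depend on
$a$. By Step 1, each of the eight laws $P_{0,a}$ is within $\epsilon_0^{1/2}$ of the
standard normal law. Hence $\beta_0\le8\epsilon_0^{1/2}$.

For $h\ge1$, $P_{h,a}$ is the average of $\bigotimes_tP_{h-1,f(t)}$ over the states $f$
with symbol $a$. Insert the decomposition and expand the product. The coefficient $f_0$
is uniform and independent of $(f_1,f_2)$, so each single value $f(t)$ is uniform
whatever $a$ is. The terms with at most one factor $P^1$ therefore do not depend on $a$.
The other terms have total mass at most $q_h^2\beta_{h-1}^2$. Thus
$\beta_h\le q_h^2\beta_{h-1}^2$, and
\[
\beta_H\le\Big(\beta_0\prod_{h\ge1}q_h^{2^{1-h}}\Big)^{2^H}.
\]
The infinite product is finite. Choose $\epsilon_0\le1/16$ so small that the base is at
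most $1/4$. Then $\beta_H\le4^{-2^H}\le N^{-2}$. The trees are independent, so the
distance in (c) is at most $N_H\beta_H\le1/N\le1/4$. \hfill$\square$

\bigskip
The last lemma finds the signals inside $W$ by magnifying it near a boundary point.
Rescalings of convex sets of this kind go back to \cite{Ben60}.

\begin{lemma}\label{lem5}
Let $W$ be as in Theorem~\ref{th3} with $k\ge1$, and put $N=m_*$. There are $b$ and
$\omega$ as above, with $k/3\le Nb\le k$, and affine maps $w\mapsto(z^t(w),u^t(w))$,
$t>0$, with two properties. Every point of $W$ has an admissible image. The distance
from each signal to the image of $W$ tends to zero as $t\to\infty$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem5}:}
In case (a), $N=k$, and we take $b=1$ and $\omega=1$. The minimal faces of the
polyhedron $W$ have dimension $\dim\cK=d-k$. So there is a chain of nonempty faces
$F_0\subsetneq F_1\subsetneq\dots\subsetneq F_k=W$ \citep[Chapter 8]{Sch86}. Choose
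$v_0\in F_0$ and $v_i\in F_i\setminus F_{i-1}$. Choose affine functions $\phi_i\ge0$ on
$W$ whose zero set in $W$ is $F_{i-1}$, normalized by $\phi_i(v_i)=1$. Then
$\phi_j(v_i)=0$ for $j>i$.

Put $z_i^t=u_i^t=t^i\phi_i$. The images are admissible because $\min(1,z^2)\le z$ for
$z\ge0$. For $x\in\{0,1\}^k$ and $t\ge2$, the point
$w=v_0+\sum_ix_it^{-i}(v_i-v_0)$ lies in $W$, and
\[
z_j^t(w)=x_j+\sum_{i>j}x_it^{j-i}\phi_j(v_i)\longrightarrow x_j.
\]

In case (b), $N=m$. Asset $p$ is unrestricted and can absorb the budget constraint, so
the weights of the groups can be chosen separately. Pick $i_j\in G_j$. If $k<2m$, take
$b=1$, $\omega=1$ and $z_j^t=u_j^t=t(\ell_j-w_{i_j})$. Both properties are clear.

If $k\ge2m$, take $b=\lfloor k/m\rfloor-1\ge k/(3m)$ and the first kind of $\omega$. Let
$w^{(j)}$ consist of $b$ weights in $G_j$ other than $w_{i_j}$, and put
\[
z_j^t=2t^2\ell_j(\ell_j-w_{i_j}),\qquad u_j^t=tw^{(j)}.
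\]
On $W$ we have $|u_j^t|^2\le t^2(\ell_j^2-w_{i_j}^2)\le z_j^t$. Given a signal and a
large $t$, set
\[
w_{i_j}=\ell_j-\frac{x_j}{2t^2\ell_j},\qquad
w^{(j)}=\frac{\theta_j}{t}\Big(1-\frac1{4t^2\ell_j^2}\Big)^{1/2},
\]
and set the other weights in $G_j$ to zero. This point satisfies the norm limits, and
its image tends to the signal. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th3}:}
It suffices to prove the two terms of each bound separately. All the examples below have
$1\le V_{GMV}\le3$ and $s\le1$. Those for $V_{GMV}$ have $\mu=0$, so that
$U(\gamma)=V_\gamma=V_{GMV}$. Multiplying their covariance matrices by $1+\gamma^2$
makes $V_\gamma+\gamma^2\le2V_{GMV}$. The bound for $\cR_\gamma$ thus follows from the
examples for $\gamma=0$.

\emph{Step 1: the terms $n^{-1/2}$.} Let $\Sigma=a\bi_p\bi_p'+\varepsilon^2I_p$ with
$\varepsilon^2\min_W|w|^2\le1$. Then $V_{GMV}=a+\varepsilon^2\min_W|w|^2$. For $V_{GMV}$
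compare $a=1+n^{-1/2}$ with $a=1$, taking $\mu=0$. For $R_{GMV}$ take $a=1$ and compare
$\mu=n^{-1/2}\bi_p$ with $\mu=0$. In both cases the Kullback--Leibler divergence of the
samples is at most $1/2$, and the functionals differ by $n^{-1/2}$. Pinsker's inequality
and (F3) give the claim.

\emph{Step 2: the markets.} Let $k\ge1$, and take $N,b,\omega$ from Lemma~\ref{lem5} and
the objects of Lemma~\ref{lem4}. Put
\[
\alpha^2=\frac{\epsilon_0N_0\sqrt b}{25n},\qquad\text{so that}\qquad
\delta_n/C\le\alpha^2\le1.
\]
For a given $t$, regard $u_J$, $\rho$, $\Psi$ and $\cE_\theta$ as functions of $w$
through the map of Lemma~\ref{lem5}. Multiplying constant terms by $\bi_p'w$, we may take
$u_J$, $\rho$ and $\Psi$ to be linear on $\R^p$ without changing them on $W$. Define
\[
\Phi_\theta(w)=\cE_\theta(w)+\frac{\Psi(w)^2}{400}+\frac{\varepsilon^2|w|^2}{\alpha^2}.
\]
There are finitely many signals. By Lemma~\ref{lem4}(a) and Lemma~\ref{lem5}, we can fix
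a large $t$, and then a small $\varepsilon>0$, so that
\begin{equation}\label{small}
\min_W\Phi_\theta\le\frac{j+0.01}{400}\qquad\text{on the support of }\pi_j,\quad j=0,1.
\end{equation}

Let $\xi_0,\dots,\xi_4$ be independent standard normal scalars or vectors of the
appropriate dimensions. Define the return vector $y$ by requiring, for all $w\in\R^p$,
\begin{equation}\label{market}
\begin{split}
w'(y-\mu)={}&(\bi_p'w)\big(\xi_0-\alpha N_0^{-1/2}\theta_J'\xi_1\big)
+\alpha N_0^{-1/2}u_J(w)'\xi_1\\
&+\alpha\rho(w)'\xi_2+\frac{\alpha}{20}\Psi(w)\xi_3+\varepsilon w'\xi_4.
\end{split}
\end{equation}
Its covariance matrix $\Sigma_\theta$ is positive definite, and
\[
w'\Sigma_\theta w=1+\alpha^2\Phi_\theta(w)\qquad(w\in W).
\]
For $V_{GMV}$ take $\mu=0$. For $R_{GMV}$ define $\mu$ by $\mu'w=\alpha\Psi(w)/20$. Then
$(\mu'w)^2\le w'\Sigma_\theta w$ for all $w\in\R^p$, so $s\le1$. In neither case does
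$\mu$ depend on $\theta$.

\emph{Step 3: separation.} The GMV portfolio $w_0$ minimizes $\Phi_\theta$ on $W$. Under
$\pi_0$, \eqref{small} gives
\[
\Psi(w_0)\le0.1,\qquad V_{GMV}\le1+0.01\,\alpha^2/400.
\]
Under $\pi_1$ it gives $\cE_\theta(w_0)\le1.01/400$, and Lemma~\ref{lem4}(b) yields
\[
\Psi(w_0)\ge0.6,\qquad V_{GMV}\ge1+0.36\,\alpha^2/400.
\]
So the two priors separate $V_{GMV}$ by at least $\alpha^2/1200$ and $R_{GMV}$ by at
least $\alpha/40$.

\emph{Step 4: total variation.} Let $\Xi$ be the matrix whose rows are the $n$ copies of
$\xi_1'$. By \eqref{market}, the sample is a function, not involving $\theta$, of
independent noise and of the pair $(\Xi,v)$, where
\[
v\mid\Xi,\theta\ \sim\ \cN_n\big(-\alpha N_0^{-1/2}\Xi\theta_J,\,I_n\big).
\]
The matrix $\Xi$ has at most $Nb\le n$ columns. Put $\tau=1/(5\sqrt n)$. By (F2),
$\tau\|\Xi\|\le1$ with probability greater than $3/4$. Note that
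$\alpha N_0^{-1/2}=\tau\epsilon_0^{1/2}b^{1/4}$. Given such a $\Xi$, the vector $v$
therefore has the law of
\[
-\tau\Xi\big(\epsilon_0^{1/2}b^{1/4}\theta_J+\zeta\big)
+(I_n-\tau^2\Xi\Xi')^{1/2}\tilde\zeta,
\]
with independent standard normal $\zeta$ and $\tilde\zeta$. It is thus a randomized
function of the observation in Lemma~\ref{lem4}(c). The laws of the sample under the two
priors are at total variation distance at most $1/4+1/4$.

By (F3) and Step 3, the two minimax risks are at least $\alpha^2/C$ and $\alpha/C$. Since
$\alpha^2\ge\delta_n/C$, the proof is complete. \hfill$\square$

\end{document}
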